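# Optimal working media for a generalized Szilárd engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Szilárd engine with $N$ ideal gas particles, $q$ partitions and an observer who counts delivers an average work that stays bounded as $N$ grows. We determine how far the work can be raised by changing only the working medium. The medium may be any classical system in equilibrium, with a potential tailored to $N$ and $q$. The walls block particles without screening their forces, and are moved quasi-statically to the minimum of the free energy. For all $N$ and $q$, we find the maximal average work to within an absolute constant times $k_BT$. For $N\ge q^2$ it is $k_BT[(q-1)\ln N-\ln q!-\ln\ln q+O(1)]$. For a single wall it is $k_BT[\ln(2N/e)+O(1/N)]$. Hard rods that stick to each other and to the ends of the box, through sufficiently deep and narrow wells, attain this value up to an error that vanishes as $N\to\infty$.

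## I. Introduction

Szilárd reduced Maxwell's demon to a machine that inserts a wall into a box, remembers on which side a molecule is trapped, and lets the molecule push the wall [1]. Each cycle converts one bit into $k_BT\ln 2$ of work.

Song, Still, Díaz Hernández Rojas, Pérez Castillo and Marsili [2] analyzed this machine with $N$ ideal gas particles and $q$ partitions. Their observer counts the particles in each partition, and the walls then move until the pressures balance. After optimizing the initial wall positions, they found about $0.8371$ bits of work per wall as $N\to\infty$. Yet the counts can take $\binom{N+q-1}{q-1}$ values, so the memory could hold about $\log_2N$ bits per wall.

Several modifications are known to give more work. Touzo *et al.* [3] prepare the ideal gas out of equilibrium before the measurement. At fixed $q$, their optimal net work is asymptotic to $\frac{q-1}{2}k_BT\ln N$, half the cost of the memory. With controls other than wall motion, all of the measured information can be converted [4,5]. Active particles have been used to enlarge the fluctuations of the counts [6].

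The closest earlier studies keep the equilibrium state and the movable wall, and change the medium. Pal and Jayannavar [7] treated dilute classical gases with hard-core and square-well interactions. Kim *et al.* [8] treated quantum gases. Bengtsson *et al.* [9] found that four attractive bosons yield about $1.12$ bits, against $0.886$ bits for the classical ideal gas. They reported that the yield rises with $N$, and took one bit as the classical benchmark. These studies concern particular interactions. To our knowledge, the optimum over media has not been determined.

Here we determine it for classical media, with the observer and the quasi-static cycle of [2], and with thin walls that leave the interactions unchanged. We set $k_BT=1$ and write $d=q-1$ for the number of walls. Our main result is that the supremum of the average work over all such media is

$$
W_{\max}(N,q)=\ln\binom{N+d}{d}-\ln B+O(1),\qquad
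B=\min(N,d)\,\ln\!\big[3+\min(d,N/d)\big]. \tag{1}
$$

The error is bounded by an absolute constant for all $N\ge1$ and $q\ge2$. At fixed $q$, the leading term is twice the nonequilibrium optimum of [3], and the fraction of the memory cost recovered as work tends to one.

Section II reduces the optimization over media exactly to a problem about lattice paths. Section III A treats one wall, where we also find the constant term and a simple medium that attains it. Four classical sticky rods already yield more than two bits. Equation (1) is proved in Sec. III B, with one counting estimate deferred to the Appendix.

## II. Counts and work in an interacting medium

A *medium* is a symmetric potential energy $E(x_1,\dots,x_N)$ for $N$ particles in $[0,L]$, with a finite, nonzero partition function. It may include external fields and hard cores, and may depend on $N$ and $q$. Any transverse coordinates are understood to be integrated out.

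A wall prevents the centers of the particles from crossing it, and leaves $E$ unchanged. Forces thus act across it, and it can be inserted and removed without work. The cycle has four steps.

1. With the medium in equilibrium, walls are inserted at fixed positions $0<y^0_1<\dots<y^0_d<L$.
2. The observer records the number of particles in each partition.
3. The walls are moved quasi-statically and isothermally to positions chosen from this record.
4. The walls are removed, and the medium equilibrates.

### A. Extractable work and dissipation

Let $S(y)$ be the number of particles to the left of $y$. The record is equivalent to the vector $\boldsymbol S$ of cumulative counts $S_j=S(y_j^0)$. It takes values in

$$
\Omega=\{\boldsymbol s\in\mathbb Z^d:\ 0\le s_1\le\dots\le s_d\le N\},\qquad |\Omega|=\binom{N+d}{d}.
$$

We always set $s_0=0$ and $s_q=N$. We write $U$ for the uniform distribution on $\Omega$, and abbreviate $M=N+1$.

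For $0\le y_1\le\dots\le y_d\le L$, let $P(\boldsymbol s|\boldsymbol y)$ be the equilibrium probability that $S(y_j)=s_j$ for all $j$. The record has distribution $P(\boldsymbol s)=P(\boldsymbol s|\boldsymbol y^0)$. With counts $\boldsymbol s$ and walls at $\boldsymbol y$, the free energy is $-\ln P(\boldsymbol s|\boldsymbol y)$ up to a constant. The best choice in step 3 therefore gives

$$
\langle W\rangle=\sum_{\boldsymbol s}P(\boldsymbol s)\ln\frac{R(\boldsymbol s)}{P(\boldsymbol s)},\qquad
R(\boldsymbol s)=\max_{\boldsymbol y}P(\boldsymbol s|\boldsymbol y). \tag{2}
$$

This form of the work is well known [3,8,9]. At a smooth interior maximum, the net force on each wall vanishes. For the ideal gas, the maximizing lengths are proportional to the occupation numbers, and Eq. (2) is the work calculated in [2].

Running the memory costs at least the entropy $H[\boldsymbol S]$. The least dissipation per cycle is thus

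$$
\sigma=H[\boldsymbol S]-\langle W\rangle=\langle-\ln R\rangle_P . \tag{3}
$$

This is the unavailable information of [10]. For the ideal gas it is the irrelevant information of [2,11].

We define $W_{\max}(N,q)$ as the supremum of Eq. (2) over $L$, $E$ and $\boldsymbol y^0$. Infinite energies play no essential role in this supremum. Cutting off the potentials at a large finite value changes the Gibbs distribution by an arbitrarily small amount in total variation. It changes each $P(\boldsymbol s)$ and $R(\boldsymbol s)$ by at most that amount, and Eq. (2) is continuous on $0\le P\le R\le1$. For bounded $E$, all strictly ordered interior wall positions have finite free energy, so they can all be reached. If the walls cross a free energy barrier on the way, the work borrowed to do so is accounted for in Eq. (2).

### B. What moving the walls can achieve

Represent $\boldsymbol t\in\Omega$ by a path of unit east and north steps from $(0,0)$ to $(N,d)$, with the $j$th north step taken in column $t_j$. This path visits $(n,h)$ exactly when $t_h\le n\le t_{h+1}$.

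For $\boldsymbol s\in\Omega$ and indices $1\le i_1\le\dots\le i_d\le q$, define the *cell*

$$
\mathcal C(\boldsymbol s,\boldsymbol i)=\{\boldsymbol t\in\Omega:\ t_{i_j-1}\le s_j\le t_{i_j}\text{ for all }j\}.
$$

It consists of the paths that visit all the points $(s_j,i_j-1)$. For any distribution $P$ on $\Omega$, put

$$
R_P(\boldsymbol s)=\max_{\boldsymbol i}P\big(\mathcal C(\boldsymbol s,\boldsymbol i)\big),\qquad
\Phi(P)=\sum_{\boldsymbol s}P(\boldsymbol s)\ln\frac{R_P(\boldsymbol s)}{P(\boldsymbol s)} .
$$

For fixed $\boldsymbol s$, the cells cover $\Omega$: given $\boldsymbol t$, let $i_j$ be the least $i\ge1$ with $t_i\ge s_j$. There are $\binom{2d}{d}$ choices of $\boldsymbol i$, so

$$
R_P(\boldsymbol s)\ge4^{-d}. \tag{4}
$$

Now take any medium, and suppose that the final position $y_j$ lies in the $i_j$th initial partition. Because $S(y)$ is nondecreasing, $S_{i_j-1}\le S(y_j)\le S_{i_j}$. A configuration with counts $\boldsymbol s$ at $\boldsymbol y$ must therefore have $\boldsymbol S\in\mathcal C(\boldsymbol s,\boldsymbol i)$. Hence

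$$
R(\boldsymbol s)\le R_P(\boldsymbol s),\qquad \langle W\rangle\le\Phi(P). \tag{5}
$$

To obtain equality, take $L=qM+\frac14$ and $y_j^0=jM$. Call a distribution of positions a *register* if the $n$th particle from the left always lies in

$$
(c_n-1)M+n+[0,\tfrac14], \tag{6}
$$

where $c_n\in\{1,\dots,q\}$ is the partition that contains it.

In a register, the particles to the left of $(i-1)M+n+\frac12$, for $0\le n\le N$, are those in the first $i-1$ partitions and those in partition $i$ whose rank is at most $n$. Their number is $\min\{S_i,\max(S_{i-1},n)\}$. It equals $n$ exactly when $S_{i-1}\le n\le S_i$. Moving the walls to

$$
y_j=(i_j-1)M+s_j+\tfrac12 \tag{7}
$$

thus gives $P(\boldsymbol s|\boldsymbol y)=P(\mathcal C(\boldsymbol s,\boldsymbol i))$. Every register attains equality in Eq. (5).

Every $P$ arises from a register with only one- and two-body potentials. For each $\boldsymbol s$ with $P(\boldsymbol s)>0$ and each $1\le n\le N$, choose a subinterval $J(n,\boldsymbol s)$ of (6), with $c_n=\min\{i:s_i\ge n\}$. Make all these intervals disjoint and equally long. Let the one-body potential be $-\frac1N\ln P(\boldsymbol s)$ on $J(n,\boldsymbol s)$, and infinite outside the chosen intervals. Let the pair potential vanish if the two particles lie in $J(n,\boldsymbol s)$ and $J(n',\boldsymbol s)$ for a common $\boldsymbol s$ and $n\ne n'$, and be infinite otherwise.

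A configuration of finite energy then has one particle in each of $J(1,\boldsymbol s),\dots,J(N,\boldsymbol s)$ for a single $\boldsymbol s$. The total Boltzmann weight of these configurations is proportional to $P(\boldsymbol s)$. We have proved the following.

**Result 1.** *For all $N\ge1$ and $q\ge2$,*

$$
W_{\max}(N,q)=\max_P\Phi(P). \tag{8}
$$

*Bounded one- and two-body potentials, not necessarily translation invariant, come arbitrarily close to this value.*

### C. Discussion

In terms of the relative entropy $D(P\|U)=\ln|\Omega|-H[\boldsymbol S]$, Result 1 reads

$$
\Delta:=\ln|\Omega|-W_{\max}=\min_P\big[D(P\|U)+\langle-\ln R_P\rangle_P\big]. \tag{9}
$$

The first term is unused memory capacity, and the second is dissipation.

A medium with no dissipation at all yields at most one bit per wall. Indeed, $\sigma=0$ and Eq. (5) imply that every possible record $\boldsymbol s$ has a cell of probability one. If $i_j>j$ for this cell, then $S_j\le S_{i_j-1}\le s_j$ almost surely. Otherwise, $S_j\ge S_{i_j}\ge s_j$ almost surely. Every value of $S_j$ is thus its largest or its smallest value, and $\langle W\rangle\le d\ln2$. We now show how much is gained by accepting some dissipation.

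## III. Maximizing the work over the medium

### A. One movable wall

For $q=2$ the record is a single number $s\in\{0,\dots,N\}$. With $F_s=P(S\le s)$ and $F_{-1}=0$, the two cells give

$$
R_P(s)=\max(F_s,\,1-F_{s-1}).
$$

Thus $-\ln R_P(s)$ is the minimum of $f(x)=-\ln\max(x,1-x)$ over $[F_{s-1},F_s]$, an interval of length $P(s)$. The function $f$ is 2-Lipschitz, so its mean on this interval exceeds its minimum by at most $P(s)$. Since $\int_0^1f=1-\ln2$,

$$
1-\ln2-\sum_sP(s)^2\ \le\ \langle-\ln R_P\rangle_P\ \le\ 1-\ln2 . \tag{10}
$$

In particular, a medium whose individual outcomes all have small probability dissipates at least about $1-\ln2\simeq0.307$ per cycle.

Next, write $D(P\|U)$ as the sum of the nonnegative terms $P(s)\ln[MP(s)]-P(s)+1/M$. If $MP(s)>e^2$, this term is at least $P(s)$, and hence at least $P(s)^2$. Otherwise $P(s)^2\le e^2P(s)/M$. Therefore

$$
\sum_sP(s)^2\le D(P\|U)+\frac{e^2}{M}.
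$$

Together with Eqs. (9) and (10), this gives

$$
\ln\frac{2M}{e}\ \le\ \Phi(U)\ \le\ W_{\max}(N,2)\ \le\ \ln\frac{2M}{e}+\frac{e^2}{M}, \tag{11}
$$

where $\Phi(U)=\frac1M\sum_{s=0}^N\ln\max(s+1,M-s)$.

A standard model approaches $\Phi(U)$. Consider hard rods of unit length with a narrow attractive well, the one-dimensional version of sticky spheres [12]:

$$
v(r)=\begin{cases}\infty,&r<1,\\ -\epsilon,&1\le r\le1+\delta,\\ 0,&r>1+\delta,\end{cases}\qquad \delta=\frac1{4M}. \tag{12}
$$

Take $L=2M+\frac14$ and insert the wall at $y^0=M$. Let the ends of the box act as fixed rods centered at $0$ and $L$. Only neighbors interact, so the Boltzmann weight factorizes over the $M$ distances between consecutive centers [13]. Call such a distance a *bubble* if it exceeds $1+\delta$. There is always at least one bubble, because $M(1+\delta)<L$.

Suppose there is exactly one. The other $N$ distances then range freely over $[1,1+\delta]$, so each of the $M$ locations of the bubble has weight $(\delta e^\epsilon)^N$. If $s$ rods lie to its left, rod $n$ is in $n+[0,\frac14]$ for $n\le s$, and in $M+n+[0,\frac14]$ for $n>s$. Conditioned on having one bubble, the medium is therefore a register with $P=U$.

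Configurations with $b\ge2$ bubbles have total weight at most $\binom Mb(\delta e^\epsilon)^{M-b}L^{b-1}$. Put $\xi=9M^3e^{-\epsilon}$, which is at least $ML/(\delta e^\epsilon)$, and assume $\xi\le\frac12$. The probability $\eta$ of more than one bubble then satisfies

$$
\eta\le\sum_{b\ge2}\frac{\xi^{b-1}}{b!}\le\xi .
$$

Concavity of the entropy gives $H[S]\ge(1-\eta)\ln M$. The wall positions (7) give $R(s)\ge(1-\eta)R_U(s)$, where $R_U(s)\ge\frac12$. Consequently,

$$
\langle W\rangle\ge(1-\eta)\Phi(U)+\ln(1-\eta)-\eta\ln2\ge\Phi(U)-\eta\ln(8M).
$$

The last step uses $\Phi(U)\le\ln M$ and $\ln(1-\eta)\ge-\eta\ln4$.

**Result 2.** *With one thin wall, no classical medium yields more than $\ln(2M/e)+e^2/M$, where $M=N+1$. For $\epsilon\ge\ln(18M^3)$, the sticky rods above yield*

$$
\langle W\rangle\ge\ln\frac{2M}{e}-9M^3e^{-\epsilon}\ln(8M). \tag{13}
$$

A well depth of $4\ln M$ thus suffices for optimality up to $o(1)$. As $\epsilon\to\infty$ at fixed $N$, the work tends to $\Phi(U)$. This is about $1.39$, $1.79$ and $2.05$ bits for $N=2$, $3$ and $4$.

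The mechanism is simple. The rods form two clusters, one at each end of the box, and the wall is inserted into the bubble between them. The count reveals the size $s$ of the smaller cluster, and the wall is moved up to its edge. Rods from the other side can now bind to this cluster across the wall. The bubble gains access to $N-s+1$ locations, and the free energy drops by $\ln(N-s+1)$.

For a quantum medium, the work has the same form as Eq. (2) [8,9], so it is at most $\ln M$. By Eq. (11), its advantage over classical sticky rods with deep wells is at most $1-\ln2$.

### B. Any number of partitions

The leading term at fixed $q$ is attained by a chain of identical bonds. Take $L=qM+\frac14$ and $y_j^0=jM$, again with fixed particles at the ends. Give a bond between consecutive particles the energy $-\epsilon$ if its length lies in

$$
1+\mu M+\big[0,\tfrac1{2M}\big]\quad\text{for some }\mu\in\{0,\dots,d\},
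$$

and energy zero otherwise.

As $\epsilon\to\infty$, the Gibbs distribution tends to the uniform distribution on configurations with every bond in a well. In these, the labels $\mu_0,\dots,\mu_N$ sum to $d$, and the offsets within the wells sum to $\frac14$. All such label sequences have the same positive volume, and $\mu_n$ is the number of walls between particles $n$ and $n+1$. The limit is therefore a register with $P=U$. By Eq. (4), it yields

$$
\Phi(U)\ge\ln\binom{N+d}{d}-d\ln4 . \tag{14}
$$

The bound (14) allows a loss proportional to $d$. The optimal loss is only logarithmic, as we show next.

*Adding a rare phase.* Let the medium spend a fraction $1/B$ of its time in a second phase, with $B>1$ as in Eq. (1). That is, take

$$
P=(1-1/B)\,U+Q/B
$$

for a distribution $Q$ to be chosen. Then $R_P\ge R_Q/B$. By convexity of the relative entropy, Eq. (9) gives

$$
\Delta\le\ln B+\frac{D(Q\|U)}{B}+\langle-\ln R_Q\rangle_U+\frac{\langle-\ln R_Q\rangle_Q}{B}. \tag{15}
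$$

If $N<d$, let $Q$ be uniform on the paths that visit $(n,h_n)$ for every $0\le n\le N$, where $h_n=\lfloor nd/N\rfloor$. Choosing $i_j=h_{s_j}+1$ shows that $R_Q\equiv1$. The number of these paths is

$$
\prod_{n=1}^N(1+h_n-h_{n-1})\ge(d/N)^N,
$$

while $|\Omega|\le(2ed/N)^N$. Hence $D(Q\|U)\le N\ln(2e)\le2B$, and $\Delta\le\ln B+2$.

If $N\ge d$, let $w=\lfloor N/d^2\rfloor$, and let $Q$ be uniform on $\{\boldsymbol t:t_d\le w\}$. Then

$$
D(Q\|U)=\sum_{j=1}^d\ln\frac{N+j}{w+j}\le d\ln\frac{N+1}{w+1}\le2d\ln d .
$$

We also have $D(Q\|U)\le\ln|\Omega|\le d\ln[e(1+N/d)]$. Together these give $D(Q\|U)\le2B$.

Let $a(\boldsymbol s)$ be the number of coordinates of $\boldsymbol s$ that are smaller than $w$. For all other coordinates, the choice $i_j=q$ imposes no condition on the support of $Q$. At most $q^{a(\boldsymbol s)}$ cells therefore cover this support, and $R_Q(\boldsymbol s)\ge q^{-a(\boldsymbol s)}$. Under $U$, the multiplicities of the values $0,\dots,N$ in $\boldsymbol s$ are exchangeable, so $\langle a\rangle_U=dw/M\le1/d$. The third term in Eq. (15) is thus at most $(\ln q)/d\le\ln2$. The fourth is at most $\ln4$, by Eq. (4) and $B\ge d$.

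In both cases,

$$
\Delta\le\ln B+5 . \tag{16}
$$

*No medium does substantially better.* Write $m=\min(N,d)$, so that $m\le B\le m\ln(3+m)$. We need the fact that cells belonging to independent uniform records have a very small intersection. It is proved in the Appendix.

**Lemma.** *There are absolute constants $0<c\le1$ and $m_0$ with the following property. If $m\ge m_0$, there is an integer $1\le\tau\le\sqrt m$ such that*

$$
\Big\langle\max_{\boldsymbol i^1,\dots,\boldsymbol i^\tau}U\Big(\bigcap_{r=1}^\tau\mathcal C(\boldsymbol s^r,\boldsymbol i^r)\Big)\Big\rangle\le e^{-2cB}, \tag{17}
$$

*where the average is over independent $\boldsymbol s^1,\dots,\boldsymbol s^\tau$ with distribution $U$.*

Enlarge $m_0$ so that $B^2e^{-c\sqrt B}\le1/(cB)$ whenever $B\ge m_0$. For $m<m_0$ the quantity $B$ is bounded, and $\Delta\ge0$ is all we need. Assume from now on that $m\ge m_0$.

Fix $P$, and write $D=D(P\|U)$ and $\rho=P/U$. We will bound the bracket in Eq. (9) from below by $\ln B-O(1)$. In doing so we may assume $D+1\le\ln B$.

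The inequality $\rho\ln(1/\rho)\le1$ gives $\langle\max(\ln\rho,0)\rangle_P\le D+1$. By Markov's inequality, the sets $A=\{\rho\le e^{cB}\}$ and $G=\{\rho\le B^2\}$ satisfy

$$
1-P(A)\le\frac{D+1}{cB},\qquad 1-P(G)\le\frac{D+1}{2\ln B}\le\frac12 . \tag{18}
$$

For each $\boldsymbol s$, choose a cell $\mathcal C(\boldsymbol s)$ that attains $R_P(\boldsymbol s)$. Let $\psi(\boldsymbol t)=U\{\boldsymbol s:\boldsymbol t\in\mathcal C(\boldsymbol s)\}$. Then $\langle\psi^\tau\rangle_U$ is the mean uniform measure of $\bigcap_r\mathcal C(\boldsymbol s^r)$, so it is at most $e^{-2cB}$. Jensen's inequality gives

$$
\sum_{\boldsymbol s}U(\boldsymbol s)\,P\big(\mathcal C(\boldsymbol s)\cap A\big)
=\langle\psi\mathbf 1_A\rangle_P
\le\big(e^{cB}\langle\psi^\tau\rangle_U\big)^{1/\tau}
\le e^{-cB/\tau}\le e^{-c\sqrt B}.
$$

Split each cell into its parts inside and outside $A$, and use $P\le B^2U$ on $G$. This yields

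$$
\sum_{\boldsymbol s\in G}P(\boldsymbol s)R_P(\boldsymbol s)\le B^2e^{-c\sqrt B}+\frac{D+1}{cB}\le\frac{2(D+1)}{cB}.
$$

Since $-\ln R_P\ge0$, we may discard the records outside $G$. Jensen's inequality on $G$, followed by Eq. (18), gives

$$
\langle-\ln R_P\rangle_P\ \ge\ P(G)\ln\frac{cB}{4(D+1)}\ \ge\ \ln B-\frac{D+1}{2}-\ln\frac{4(D+1)}{c}.
$$

Adding $D$ and using $\ln(D+1)\le(D+1)/2$, we conclude that

$$
D+\langle-\ln R_P\rangle_P\ge\ln B-1-\ln(4/c).
$$

Combined with Eqs. (9) and (16), this proves Eq. (1).

**Result 3.** *There is an absolute constant $C_0$ such that, for classical media with thin walls and all $N\ge1$, $q\ge2$,*

$$
\ln\binom{N+d}{d}-\ln B-5\ \le\ W_{\max}(N,q)\ \le\ \ln\binom{N+d}{d}-\ln B+C_0 . \tag{19}
$$

For $N\ge q^2$ we have $B=d\ln(3+d)$ and $\ln\binom{N+d}{d}=d\ln N-\ln d!+O(1)$. Hence

$$
W_{\max}=(q-1)\ln N-\ln q!-\ln\ln q+O(1).
$$

If instead $q\to\infty$ with $N/q\to\nu\in(0,\infty)$, then

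$$
W_{\max}/q\to(1+\nu)\ln(1+\nu)-\nu\ln\nu .
$$

At $\nu\simeq1.338$, the best density for the ideal gas [2], this is about $2.30$ bits per partition in place of $0.8371$.

## IV. Conclusions

The saturation of the work found in [2] can be removed without changing the observer or the work extraction mechanism. With a suitable classical medium and thin walls, the work comes within $\ln B+O(1)$ of the logarithm of the number of possible records. No such medium can improve on this by more than an absolute constant. For one wall the shortfall tends to $1-\ln2$, and sticky rods are asymptotically optimal.

These results concern work per quasi-static cycle. Deep wells can make equilibration slow, and we make no claim about power. The media used for the lower bound in Eq. (19) are finely engineered. We do not know whether a translation invariant pair potential can attain the same accuracy for all $q$.

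## Appendix: Proof of the Lemma

We use the standard description of a uniform lattice path as a conditioned random walk. Consider a walk that steps north with probability $p=d/(N+d)$, and east otherwise. It visits $(g,h)$ with probability

$$
b(g,h)=\binom{g+h}{h}p^h(1-p)^g .
$$

Conditioned on visiting $(N,d)$, its first $N+d$ steps have distribution $U$.

The number $\beta=b(N,d)$ is the largest probability of a binomial distribution with mean $d$ and variance at most $m$. By Chebyshev's inequality, at least $\frac34$ of this distribution lies on at most $4\sqrt m+1$ integers. Thus $\beta\ge1/(7\sqrt m)$.

Given $\tau$ paths, *mark* each column $n\in\{1,\dots,N-1\}$ in which at least one of them steps north. For independent unconditioned walks, the columns are marked independently, each with probability $1-(1-p)^\tau$. Denote averages for these walks by $\langle\cdot\rangle_0$. Any nonnegative function $X$ of the marks satisfies

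$$
\langle X\rangle\le\beta^{-\tau}\langle X\rangle_0 . \tag{A1}
$$

The marks of $\boldsymbol s^1,\dots,\boldsymbol s^\tau$ cut $[0,N]$ into intervals of lengths $g_1,\dots,g_k\ge1$. Every path in the intersection in Eq. (17) visits a prescribed point in each marked column. If the intersection is nonempty, its size is therefore at most

$$
\prod_{l=1}^k\binom{g_l+h_l}{h_l}\qquad\text{for some integers }h_l\ge0\text{ with }\sum_lh_l=d . \tag{A2}
$$

We bound this product uniformly in the $h_l$.

**Case $N\le100d$.** Take $\tau=1$ and $\kappa=1/101$, so that $p\ge\kappa$. After division by $|\Omega|$, the product (A2) equals $\beta^{-1}\prod_lb(g_l,h_l)$.

Each factor is at most $1-\kappa$. For $h=0$ this follows from $b(g,0)\le1-p$. For $g,h\ge1$, we have

$$
\frac{b(g+1,h-1)\,b(g-1,h+1)}{b(g,h)^2}=\frac{gh}{(g+1)(h+1)}\ge\frac14 .
$$

The two probabilities in the numerator thus sum to at least $b(g,h)$. The three events are disjoint, so $b(g,h)\le\frac12$.

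There are $k-1$ marks. By Eq. (A1), the left side of Eq. (17) is at most

$$
\beta^{-2}(1-\kappa)(1-p\kappa)^{N-1}\le49\,m\,e^{-\kappa^2m}.
$$

Since $B\le m\ln103$ in this case, Eq. (17) follows for small enough $c$ and large enough $m_0$.

**Case $N>100d$.** Now $m=d$. Set

$$
u=\lfloor\min(d^{1/4},N/d)\rfloor,\qquad \tau=u^2,\qquad \lambda=\Big\lceil\frac N{du}\Big\rceil,\qquad z=\frac1{3\lambda}.
$$

For large $m_0$ we have $u\ge100$. Also $\tau\le\sqrt d$ and $\lambda\le2N/(du)$.

Divide the columns $1,\dots,N-1$ into consecutive blocks of $\lambda$ columns, discarding any remainder. Let $Y$ be the number of blocks without a mark.

An interval of length $g<3\lambda$ satisfies

$$
\binom{g+h}{h}z^h\le[(g+1)z]^h\le1 .
$$

An interval of length $g\ge3\lambda$ satisfies

$$
\binom{g+h}{h}z^h\le(1-z)^{-g}\le4^{gz},
$$

and its interior contains at least $\lfloor g/\lambda\rfloor-1\ge gz$ unmarked blocks. The product (A2) is therefore at most $(3\lambda)^d\,4^Y$.

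There are at most $du$ blocks. Since $p\ge d/(2N)$, the unconditioned walks leave each block unmarked, independently, with probability $(1-p)^{\lambda\tau}\le e^{-u/2}$. Hence

$$
\langle4^Y\rangle_0\le\exp\big(3du\,e^{-u/2}\big)\le e^d .
$$

For large $m_0$ we also have $\beta^{-\tau}\le(7\sqrt d)^{\sqrt d}\le2^d$. By Eq. (A1) and $|\Omega|\ge(N/d)^d$, the left side of Eq. (17) is at most

$$
\Big(\frac{6e\lambda d}{N}\Big)^d\le\Big(\frac{12e}{u}\Big)^d\le u^{-d/5}.
$$

Finally, $3+\min(d,N/d)\le3+(u+1)^4\le u^5$, so $B\le5d\ln u$. The last bound is thus at most $e^{-B/25}$, which proves Eq. (17) in this case for any $c\le1/50$. ∎

## References

[1] L. Szilárd, Z. Phys. **53**, 840 (1929).

[2] J. Song, S. Still, R. Díaz Hernández Rojas, I. Pérez Castillo, and M. Marsili, *Optimal work extraction and mutual information in a generalized Szilárd engine*, arXiv:1910.04191.

[3] L. Touzo, M. Marsili, N. Merhav, and É. Roldán, *Optimal work extraction and the minimum description length principle*, arXiv:2006.04544.

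[4] J. M. Horowitz and J. M. R. Parrondo, New J. Phys. **13**, 123019 (2011).

[5] M. Plesch, O. Dahlsten, J. Goold, and V. Vedral, Sci. Rep. **4**, 6995 (2014).

[6] O. Chor *et al.*, *A many-body Szilard engine with giant number fluctuations*, arXiv:2211.10961.

[7] P. S. Pal and A. M. Jayannavar, *Interacting multi-particle classical Szilard engine*, arXiv:1701.07188.

[8] S. W. Kim, T. Sagawa, S. De Liberato, and M. Ueda, Phys. Rev. Lett. **106**, 070401 (2011).

[9] J. Bengtsson, M. Nilsson Tengstrand, A. Wacker, P. Samuelsson, M. Ueda, H. Linke, and S. M. Reimann, *Supremacy of the quantum many-body Szilard engine with attractive bosons*, arXiv:1701.08138.

[10] Y. Ashida, K. Funo, Y. Murashita, and M. Ueda, *General achievable bound of extractable work under feedback control*, arXiv:1404.2388.

[11] S. Still, *Thermodynamic cost and benefit of memory*, arXiv:1705.00612.

[12] R. J. Baxter, J. Chem. Phys. **49**, 2770 (1968).

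[13] H. Takahashi, Proc. Phys.-Math. Soc. Japan **24**, 60 (1942).
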